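\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\hspace*{\fill}$\Box$\par\vskip 4mm}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\IS}{\textsc{Interval Selection}}

\title{Preemptive Ride Sharing with a Vehicle of Arbitrary Capacity\\ Is NP-Hard on Every Topology but the Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single vehicle of capacity $c$ has to carry objects between given pairs of nodes of an undirected network, along a closed ride of minimum cost. Objects may be dropped at intermediate nodes, and $c$ is part of the input. In 1998, Guan and Zhu solved this problem on paths in polynomial time. To our knowledge, its complexity has since remained unsettled even on cycles. We show that it is $\NP$-hard on cycles and on trees with three leaves, even when all edges have unit weight. A dichotomy follows: for every connected graph $H$, the problem on the subdivisions of $H$ is polynomial if $H$ is a path, and $\NP$-hard otherwise. These reductions use a capacity that grows with the instance. A separate reduction shows that, for every fixed $c\geq 3$, the problem is $\NP$-hard on the subdivisions of $K_{6,6}$.
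\end{abstract}

\section{Introduction}

Pickup and delivery problems are among the classical problems of vehicle routing. In the single-vehicle version, known as \emph{ride sharing} or \emph{dial-a-ride}, each object has its own source and destination, and a vehicle holding at most $c$ objects at a time must serve all of them at minimum travel cost. The problem contains the traveling salesman problem. However, elevators, cranes and rail-guided vehicles move on very simple networks, and a long line of work has asked on which networks an optimal ride can be found efficiently~\cite{AK,Fred,FG92,FG93,Guan,GZ,FanGre}.

If each object must stay on board until it is delivered, then the problem with general capacity is $\NP$-hard already on paths~\cite{Guan}. The question is therefore about the \emph{preemptive} problem, where an object may be dropped at a node and collected later. Guan and Zhu~\cite{GZ} gave a polynomial algorithm for paths and arbitrary capacity, while Guan~\cite{Guan} proved $\NP$-hardness on general trees. Between these two results lie the networks met in the applications above: a circular track, or a few tracks joined at a few junctions.

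The known special cases suggest that such networks should be tractable. Cycles can be handled in polynomial time when $c=1$~\cite{AK,Fred}, when the direction of travel of each object is prescribed~\cite{GZ}, and, as shown by Fanelli and Greco~\cite{FanGre}, when the capacity is unlimited. The latter authors point out that no such algorithm is known for limited capacity. It is the only entry of their survey table that carries an additional assumption.

In this paper we show that the algorithm for paths has no polynomial extension to any other topology, unless $\mathbf{P}=\NP$. By the \emph{topology} defined by a connected graph $H$ we mean the class of all subdivisions of $H$. Thus, the layout of the tracks is fixed, while the number of stops along them is arbitrary. Our results concern the preemptive problem, and they all hold with unit edge weights:
\begin{itemize}
\item[$\blacktriangleright$] When $c$ is part of the input, the problem is $\NP$-hard on \emph{cycles} (Theorem~\ref{thm:cycle}). This settles the case left by~\cite{GZ,FanGre}.

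\item[$\blacktriangleright$] When $c$ is part of the input, the problem is $\NP$-hard on \emph{tripods}, that is, on trees with exactly three leaves (Theorem~\ref{thm:tripod}). Consequently, it is polynomial on the subdivisions of $H$ if $H$ is a path, and it is $\NP$-hard for every other connected graph $H$ (Theorem~\ref{thm:main}).

\item[$\blacktriangleright$] Fixing both the topology and the capacity does not guarantee tractability. For every fixed $c\geq 3$, the problem is $\NP$-hard on the subdivisions of $K_{6,6}$ (Theorem~\ref{thm:fixed}).
\end{itemize}

The first two results have a common source, the problem of selecting a given number of intervals so that few points are covered too often. On a cycle, an interval is selected by choosing the \emph{direction} of an object. On a tripod, each object has only one route, and an interval is selected by choosing the \emph{time} at which an object passes the junction. The main step there is to force the order of the visits by means of the capacity alone.

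Section~\ref{sec:prelim} defines the model and proves that the interval problem is hard. Cycles are treated in Section~\ref{sec:cycles}, tripods and the dichotomy in Section~\ref{sec:tripods}, and fixed capacities in Section~\ref{sec:fixed}. Section~\ref{sec:related} compares the results with earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Ride Sharing Scenarios}\label{sec:prelim}

\subsection{Formal Framework}

We adapt the terminology of~\cite{FanGre} to limited capacity. For integers $a,b$, let $[a,b]=\{a,\dots,b\}$ and $[b]=[1,b]$. Let $G=(V,E,w)$ be a connected simple undirected graph with positive integer edge weights. An \emph{arc} is an edge together with one of its two directions. A \emph{ride} is a walk $\pi=\pi_1,\dots,\pi_k$ in $G$. Its $i$-th \emph{step} traverses the arc $(\pi_i,\pi_{i+1})$, and its \emph{cost} $w(\pi)$ is the total weight of its steps.

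A \emph{scenario} is a tuple $\langle G,o,\mathcal{C},c\rangle$, where $o\in V$ is the \emph{depot}, $c\geq 1$ is the \emph{capacity}, and $\mathcal{C}$ is a list of \emph{objects}. Each object is a pair $(s,t)$ of nodes, its \emph{source} and its \emph{destination}. Different objects may have the same pair, and they are listed individually.

\begin{definition}\em
A \emph{loading} of a ride assigns to each step a set of at most $c$ objects, said to be \emph{carried} by that step. For each object $(s,t)$, the steps carrying it must form, in chronological order, a walk from $s$ to $t$. A ride is \emph{feasible} if it starts and ends at $o$ and has a loading. It is \emph{optimal} if it is feasible and has minimum cost. \hfill$\Box$
\end{definition}

The steps carrying an object need not be consecutive, which is how drops are modeled. Our hardness results refer to deciding whether a feasible ride of cost at most a given bound $Q$ exists. They extend trivially to the model where the ride has two prescribed endpoints, possibly distinct.

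\begin{example}\em
Let $G$ be the star with center $o$, leaves $x,y,z$, and unit weights. Let $c=2$, and let the objects be $(x,y)$, $(x,z)$, $(o,y)$, and $(y,z)$. The only feasible ride of cost $6$ is $o,x,o,y,o,z,o$. Its step $(o,y)$ must carry $(x,y)$ and $(o,y)$. So, the object $(x,z)$ is dropped at $o$, where it waits until the vehicle returns from $y$. \hfill$\lhd$
\end{example}

\subsection{Basic Complexity Results}

The tractable side of the dichotomy is known.

\begin{theorem}[Guan and Zhu~\cite{GZ}]\label{thm:gz}
If $G$ is a path with $n$ nodes and there are $q$ objects, then an optimal ride can be computed in time $O(qn+n^2)$, for any capacity.
\end{theorem}

All numbers in our reductions are polynomially bounded. By the following observation, we may therefore use weights freely and still obtain hardness for unit weights.

\begin{fact}\label{fact:unit}
Replacing each edge $e$ with a path of $w(e)$ edges of unit weight does not change the optimal cost.
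\end{fact}
\begin{proof}
A feasible ride in $G$ gives one of the same cost in the new graph. Conversely, take a feasible ride in the new graph. On the path replacing $e$, keep an edge that is traversed least often, and contract the others. This gives back $G$. Deleting the steps on contracted edges, both from the ride and from the walks of the objects, yields a feasible ride in $G$ of no greater cost.
\end{proof}

We now introduce the interval problem. Let $I_j=[a_j,b_j]\subseteq[m]$, for $j\in[N]$, be non-empty intervals, not necessarily distinct. The \emph{load} of a point $p\in[m]$ under $J\subseteq[N]$ is $\ell_J(p)=|\{j\in J\mid p\in I_j\}|$.

\begin{definition}\em
An instance of \IS{} consists of such intervals, an integer \emph{threshold} $\theta_p$ with $0\leq\theta_p\leq\ell_{[N]}(p)$ for each point $p$, and two integers $K\in[N]$ and $B\geq0$. A point $p$ is \emph{overloaded} by $J$ if $\ell_J(p)>\theta_p$. A \emph{solution} is a set $J$ with $|J|=K$ that overloads at most $B$ points. \hfill$\Box$
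\end{definition}

Any set with $|J|\geq K$ that overloads at most $B$ points contains a solution. We prove hardness in two steps, first allowing an arbitrary set of admissible loads at each point.

\begin{lemma}\label{lem:sets}
Given $N$ intervals with exactly $L$ points each, a set $A_p\subseteq[0,N]$ for each point $p$, and $K\in[N]$, it is $\NP$-hard to decide whether some $J$ with $|J|=K$ satisfies $\ell_J(p)\in A_p$ for all $p$.
\end{lemma}
\begin{proof}
We reduce from \textsc{Bin Packing}, which is $\NP$-hard with numbers in unary~\cite{GJ}. Items of positive integer sizes $\sigma_1,\dots,\sigma_k$ must be placed in $L$ bins of size $\beta$. We may assume $\sum_j\sigma_j\leq L\beta$. Let $U=\beta+1$, $T_0=0$, and
\[
T_{2j}=\sigma_1+\dots+\sigma_j,\qquad T_{2j-1}=T_{2j}+U\qquad(j\in[k]).
\]
There are $(2k+1)L$ points, and we write $(r,i)$ for the point $(r-1)L+i$, where $i\in[L]$. For $r\in[2k]$, the interval of $L$ points starting at $(r,i)$ is included $\beta+U$ times if $r$ is odd, and $\beta$ times if $r$ is even. For these $r$, let $A_{(r,L)}=\{T_r\}$, and let $A_{(r,i)}=\{T_{r-1},T_r\}$ for $i<L$. At the last $L$ points every load is admissible. Finally, let $K=\sum_{r=1}^{2k}T_r$.

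Describe a set $J$ by vectors $y_1,\dots,y_{2k}$, where $y_{r,i}$ is the number of selected intervals starting at $(r,i)$, and put $y_0=0$. Then
\[
\ell_J(r,i)=\sum_{i'\leq i}y_{r,i'}+\sum_{i'>i}y_{r-1,i'}.
\]
Let $\Delta_r=T_r-T_{r-1}$. All loads are admissible if, and only if, for each $r\in[2k]$ the entries of $y_r$ sum to $T_r$ and every prefix sum of $y_r-y_{r-1}$ is $0$ or $\Delta_r$. In this case $|J|=K$ holds automatically.

Given a packing, let $y_{2j}$ list the contents of the bins after the first $j$ items are placed. Obtain $y_{2j-1}$ from $y_{2j}$ by adding $U$ in the bin of item $j$. Each difference $y_r-y_{r-1}$ then has a single non-zero entry, equal to $\Delta_r$, so the conditions hold.

Conversely, assume that the conditions hold. Each entry of $y_r-y_{r-1}$ is then $0$, $\Delta_r$, or $-\Delta_r$. If $r=2j-1$, then $-\Delta_r=-\sigma_j-U$ is impossible, because the entries of $y_{r-1}$ are at most $\beta$. If $r=2j$, then $-\Delta_r=U$ is impossible, because the entries of $y_r$ are at most $\beta$. So exactly one entry changes, and it changes by $\Delta_r$. The entry increased at $r=2j-1$ exceeds $\beta$, and it must therefore be the one decreased at $r=2j$. Hence $y_{2j}$ is obtained from $y_{2j-2}$ by adding $\sigma_j$ to a single entry. Since the entries of $y_{2k}$ are at most $\beta$, this defines a packing.
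\end{proof}

\begin{theorem}\label{thm:is}
\IS{} is $\NP$-hard, with all numbers given in unary.
\end{theorem}
\begin{proof}
Take an instance of Lemma~\ref{lem:sets}. For $x\in[0,N]$, let $f_p(x)=x$ if $x\in A_p$, and $f_p(x)=x+1$ otherwise. Each $f_p$ is non-decreasing. Replace $p$ with a block of consecutive points. The block has one point of threshold $N$, and $f_p(\theta+1)-f_p(\theta)$ points of threshold $\theta$ for each $\theta\in[0,N-1]$. Replace each interval with the union of the blocks of its points.

A set $J$ overloads exactly $f_p(\ell_J(p))-f_p(0)$ points in the block of $p$, where $\ell_J$ refers to the original instance. If $|J|=K$, then $\sum_p\ell_J(p)=KL$. So the total number of overloaded points is
\[
KL-\sum_p f_p(0)+|\{p\mid \ell_J(p)\notin A_p\}|.
\]
It suffices to set $B=KL-\sum_pf_p(0)$. This is non-negative on the instances built above, where $K\geq 2k$ and $\sum_pf_p(0)\leq 2kL$. Finally, a threshold exceeding the number of intervals that contain its point can be lowered to this number without any effect.
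\end{proof}

Throughout the next two sections, we fix an instance of \IS.

\section{Optimal Rides on Cycles}\label{sec:cycles}

Each interval will be an object that either travels clockwise across the interval or goes around the other way. A bottleneck limits the number of objects doing the latter, and an overloaded point costs one additional round trip over an edge.

\begin{theorem}\label{thm:cycle}
When the capacity is part of the input, computing an optimal ride is $\NP$-hard on cycles, even with unit weights.
\end{theorem}
\begin{proof}
Let $G$ be the cycle whose nodes are, in clockwise order, $v_0,v_1,\dots,v_m,u',u$. For $p\in[m]$, the edge $e_p=\{v_{p-1},v_p\}$ has weight $1$. The other three edges are \emph{heavy} and have weight $D=3m+2B+1$. The depot is $v_0$, the capacity is $c=2N+1$, and there are:
\begin{itemize}
\item an \emph{interval object} $(v_{a_j-1},v_{b_j})$, for each $j\in[N]$;
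\item $c-\theta_p$ \emph{padding objects} $(v_{p-1},v_p)$, for each $p\in[m]$;
\item $c-(N-K)$ \emph{blocking objects} $(u,u')$.
\end{itemize}
Let $Q=3D+3m+2B$, so that $Q<4D$. We claim that: \emph{there is a solution $J$ $\Leftrightarrow$ there is a feasible ride of cost at most $Q$}.

\begin{description}
\item[($\Rightarrow$)] The vehicle first moves clockwise from $v_0$ to $v_m$. It takes across $e_p$ the padding objects of $p$ and the objects $j\in J$ with $p\in I_j$. These are $c-\theta_p+\ell_J(p)\leq 2c$ objects. One traversal suffices if $p$ is not overloaded, and three (forth, back, forth) suffice otherwise. The vehicle then returns from $v_m$ to $v_0$, collecting the $N-K$ interval objects not in $J$. Finally, it makes one anticlockwise lap $v_0,u,u',v_m,\dots,v_0$, delivering them and serving the blocking objects. The cost is at most $(m+2B)+m+(3D+m)=Q$.

\item[($\Leftarrow$)] Fix a feasible ride of cost at most $Q$ and a loading. The ride has at most three steps on heavy edges. Since it is closed, the number of anticlockwise traversals minus the number of clockwise traversals has the same value $\omega$ on every edge. Visiting $u$ and $u'$ requires at least two distinct heavy edges, so $\omega=0$ would give at least four heavy steps. Hence $\omega\neq0$, and the heavy edges are traversed once each, in the same direction. The blocking objects force $u$ to be visited before $u'$. Therefore $\omega=1$, and the step $(u,u')$ carries all blocking objects.

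Let $F$ be the set of the other objects carried by this step, so that $|F|\leq N-K$. An interval or padding object outside $F$ never uses the edge $\{u,u'\}$. It must thus cross clockwise each edge $e_p$ between its source and its destination. Let $k_p$ be the number of clockwise traversals of $e_p$. Since $c-\theta_p>|F|$, we have $k_p\geq1$. The ride costs $3D+\sum_p(2k_p+1)$, so $k_p=1$ for all but at most $B$ points.

Let $J_0$ be the set of interval objects outside $F$, and let $d_p$ be the number of padding objects of $p$ in $F$. Then $|J_0|-\sum_pd_p=N-|F|\geq K$. If $k_p=1$, the capacity gives $\ell_{J_0}(p)+(c-\theta_p-d_p)\leq c$, that is, $\ell_{J_0}(p)\leq\theta_p+d_p$. For each $p$ in turn, delete from $J_0$ exactly $d_p$ intervals containing $p$, or all of them if fewer remain. At least $K$ intervals survive, and they overload no point with $k_p=1$.
\end{description}
The result follows from Theorem~\ref{thm:is} and Fact~\ref{fact:unit}.
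\end{proof}

\section{Optimal Rides on Tripods}\label{sec:tripods}

In this section we prove the following result.

\begin{theorem}\label{thm:tripod}
When the capacity is part of the input, computing an optimal ride is $\NP$-hard on tripods, even with unit weights.
\end{theorem}

We force the vehicle to visit the three legs in turn, first at increasing and then at decreasing distances from the junction. An interval is selected if its object enters its destination leg during the increasing phase.

\subsection{The Scenario}

Let $h=m+2$. The depot $o$ is the node of degree three. The legs, listed away from $o$, are
\[
X:\ x_1,x_1',x_2,x_2',\dots,x_m,x_m',x_{m+1},x_h,\qquad Y:\ y_1,\dots,y_h,\qquad Z:\ z_1,\dots,z_h.
\]
We also write $z_0=o$. For $p\in[h]$, the nodes $x_p,y_p,z_p$ are the \emph{stations} of \emph{level} $p$. The \emph{gate} of a station is its incident edge on the side of $o$. Gates have weight $B+1$. The remaining edges $\{x_p,x_p'\}$ have weight $1$.

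A \emph{round} of level $p$ is the sequence $x_p,y_p,z_p$. The \emph{itinerary} $v_0,v_1,\dots,v_{6h-2}$ consists of $o$, the \emph{ascending} rounds of levels $1,\dots,h$, the \emph{descending} rounds of levels $h-1,\dots,1$, and $o$ again. Let $\pi^\circ$ be the ride joining consecutive nodes of the itinerary by simple paths. We regard it as a sequence of $2h-1$ rounds, each starting and ending at $o$. Set
\[
Q=w(\pi^\circ)+2B,\qquad c=2N(m+1)+1.
\]

Let $\alpha_p=|\{j\in[N]\mid a_j\leq p\}|$ and $\theta_{m+1}=0$. Define $\delta_1=\alpha_1-\theta_1$ and, for $p\in[2,m+1]$,
\[
\delta_p=N+(\alpha_p-\alpha_{p-1})-(\theta_p-\theta_{p-1}).
\]
These numbers are non-negative, because $\theta_1\leq\alpha_1$ and $0\leq\theta_p\leq N$. Moreover,
\begin{equation}\label{eq:delta}
\delta_1+\dots+\delta_p=(p-1)N+\alpha_p-\theta_p\qquad(p\in[m+1]).
\end{equation}

For each pair of consecutive nodes of the itinerary, create a \emph{batch} of $c$ objects $(v_i,v_{i+1})$. Then remove:
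\begin{itemize}
\item $N$ objects from the batch $(y_p,z_p)$ of the ascending round of level $p$, for each $p\in[m]$;
\item $K$ objects from the batch $(x_h,y_h)$;
\item $\delta_p$ objects from the batch $(z_{p+1},x_p)$, for each $p\in[m+1]$.
\end{itemize}
By~\eqref{eq:delta}, the total number of removed objects is $mN+K+(m+1)N<c$. The remaining ones are the \emph{batch objects}. Finally, add:
\begin{itemize}
\item an \emph{interval object} $(y_{b_j},x_{a_j})$, for each $j\in[N]$;
\item $N$ \emph{reserve objects} $(z_{p+1},x_p')$, for each $p\in[m]$;
\item $K$ \emph{urgent objects} $(z_1,y_h)$.
\end{itemize}

An \emph{$X$-object} is an object whose destination is in $X$. It \emph{ends by} a node $v$ of $X$ if its destination lies on the path from $o$ to $v$. No $X$-object has its source in $X$.

\begin{fact}\label{fact:count}
There are exactly $c(2h-1)$ $X$-objects. For each $p\in[m]$, exactly $2cp+\theta_p$ of them end by $x_p$.
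\end{fact}
\begin{proof}
There are $2h-1$ batches with destination in $X$. They lose $(m+1)N$ objects, and we add $N$ interval objects and $mN$ reserve objects. Of these batches, $2p$ end by $x_p$, and they lose $\delta_1+\dots+\delta_p$ objects. In addition, $\alpha_p$ interval objects and $(p-1)N$ reserve objects end by $x_p$. Now apply~\eqref{eq:delta}.
\end{proof}

\subsection{Canonical Rides}

The batches leave so few free seats that every cheap ride has to follow the itinerary. Call a ride \emph{canonical} if it is obtained from $\pi^\circ$ by inserting back-and-forth moves on the edges $\{x_p,x_p'\}$. A point $p\in[m]$ is \emph{marked} if some move is inserted on $\{x_p,x_p'\}$. In a round of level $p$, a canonical ride enters $X$, $Y$, and $Z$ once each and in this order. It goes no further than $x_p$, $y_p$, and $z_p$, except that it may reach $x_p'$ if $p$ is marked.

\begin{lemma}\label{lem:canonical}
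Every feasible ride $\pi$ with $w(\pi)\leq Q$ is canonical and has at most $B$ marked points.
\end{lemma}
\begin{proof}
A closed ride on a tree traverses each edge equally often in both directions. Let $n_e$ be this number for $\pi^\circ$ and the edge $e$. Before the removals, exactly $cn_e$ batch objects had to cross $e$ in each direction. More than $c(n_e-1)$ of them remain, so $\pi$ traverses $e$ at least $n_e$ times in each direction. By the choice of $Q$, equality holds for all gates and for all but at most $B$ of the other edges.

Fix a loading. Since $n_e-1$ traversals of a gate $e$ do not suffice for its batch objects, we have:
\begin{itemize}
\item[$(*)$] Each step across a gate carries a batch object whose source is on the side being left and whose destination is on the side being entered.
\end{itemize}

The sequence $v_1,\dots,v_{3h}$ lists each station once. For $k\in[2,3h]$, let $W=\{v_k,\dots,v_{3h}\}$. Together with a station, $W$ contains all further stations of the same leg. Each batch between two stations either moves one place forward in this list or moves backward. So every batch object going from outside $W$ into $W$ has the form $(v_{k-1},v_k)$. Consider the step by which $\pi$ first reaches $W$. It crosses the gate of a station in $W$ away from $o$, and by $(*)$ it carries a batch object with destination in $W$. The source of this object has already been visited. It is therefore outside $W$, and so it is $v_{k-1}$. Hence the first visit to $v_{k-1}$ precedes the first visit to $v_k$.

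The sequence $v_{3h-2},\dots,v_{6h-3}$ also lists each station once. For $k\in[3h,6h-4]$, let $W'=\{v_{3h-2},\dots,v_k\}$. Again, together with a station, $W'$ contains all further stations of its leg. Every batch object going from $W'$ to its complement has the form $(v_k,v_{k+1})$. Consider the step by which $\pi$ leaves $W'$ for the last time. Since $\pi$ ends at $o$, this step crosses the gate of a station in $W'$ towards $o$. By $(*)$, it carries a batch object with source in $W'$. The destination of this object is visited after the last visit to $W'$, and so it is $v_{k+1}$. Hence the last visit to $v_k$ precedes the last visit to $v_{k+1}$.

It follows that the whole itinerary is a subsequence of $\pi$. Split $\pi$ accordingly. The piece from $v_i$ to $v_{i+1}$ traverses every edge of the simple path between these nodes, and this already accounts for all traversals of gates. So each piece crosses the gates of its path once and crosses no other gate. As no two edges $\{x_p,x_p'\}$ are adjacent, the remaining steps are back-and-forth moves on single edges of this kind. At most $B$ such edges are involved.
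\end{proof}

\begin{lemma}\label{lem:sound}
If there is a feasible ride of cost at most $Q$, then the instance of \IS{} has a solution.
\end{lemma}
\begin{proof}
The ride is canonical by Lemma~\ref{lem:canonical}. Fix a loading. The step $(o,x_1)$ occurs once in each of the $2h-1$ rounds, and every $X$-object must use it. By Fact~\ref{fact:count}, exactly $c$ $X$-objects enter $X$ in each round, and each of them enters exactly once. Let $J$ be the set of interval objects that enter $X$ in ascending rounds.

We first show that $|J|\geq K$. A total of $ch$ $X$-objects enter in ascending rounds. At most $c$ of them have source $o$. Those with source in $Z$ must have been carried by one of the first $h-1$ steps $(z_1,o)$. The same steps must carry all $K$ urgent objects, because no other step leaves $Z$ before the only visit to $y_h$. So at most $c(h-1)-K$ of the $ch$ objects come from $Z$. At least $K$ therefore come from $Y$, and these are interval objects.

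Now let $p\in[m]$ be unmarked. We claim that every object entering $X$ in one of the $2p$ rounds of level at most $p$ ends by $x_p$. If the round is descending, this holds because the vehicle never again goes beyond $x_p$. If the round is ascending, the source of the object is $o$ or a station of level at most $p-1$. By construction, all $X$-objects with such a source end by $x_p$.

Thus, by Fact~\ref{fact:count}, exactly $\theta_p$ objects ending by $x_p$ enter in rounds of level greater than $p$. Each $j\in J$ with $p\in I_j$ is one of them. Indeed, it ends by $x_p$ since $a_j\leq p$. Moreover, it enters in an ascending round after the first visit to $y_{b_j}$, hence in a round of level at least $b_j+1>p$. Therefore $\ell_J(p)\leq\theta_p$. Only marked points can be overloaded, and there are at most $B$ of them.
\end{proof}

\begin{lemma}\label{lem:complete}
If the instance of \IS{} has a solution, then there is a feasible ride of cost at most $Q$.
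\end{lemma}
\begin{proof}
Let $J$ be a solution. For each overloaded point $p$, insert the move $x_p,x_p',x_p$ in the descending round of level $p$ of $\pi^\circ$. The resulting ride costs at most $Q$. To load it, we first assign $c$ $X$-objects to each round.

Let $k_p=|\{j\in J\mid b_j=p\}|$, so that $k_0=k_{m+1}=0$ and $\sum_pk_p=K$. The ascending round of level $p$ receives the objects $j\in J$ with $b_j=p-1$, together with $c-k_{p-1}$ objects of the batch $(z_{p-1},x_p)$. All of them end by $x_p$. Sort the remaining $c(h-1)$ $X$-objects by increasing distance of their destination from $o$, and cut the list into groups of size $c$. The descending round of level $p$ receives the $p$-th group.

We check that this round reaches all destinations of its group. Let $p\in[m]$, and consider the $2cp+\theta_p$ objects that end by $x_p$. The ascending rounds of level at most $p$ receive $cp$ of them. The later ascending rounds receive precisely the objects $j\in J$ with $a_j\leq p\leq b_j$. So the sorted list contains
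\[
cp+\theta_p-\ell_J(p)
\]
objects that end by $x_p$. If $p$ is not overloaded, the whole $p$-th group therefore ends by $x_p$. Otherwise it ends by $x_p'$, because the list also contains $N\geq\ell_J(p)$ reserve objects with destination $x_p'$. For $p=m+1$, it suffices to note that the round of level $h$ receives all objects with destination $x_h$.

The objects are now moved as follows.
\begin{itemize}
\item Each batch of the form $(x_p,y_p)$, $(y_p,z_p)$, or $(z_1,o)$ travels on the corresponding piece of the itinerary.

\item In the ascending round of level $p\leq m$, there are $N$ free seats from $y_p$ to $o$. They are used to bring all interval objects with source $y_p$ to $o$, where these are dropped.

\item While leaving $Z$, the vehicle collects the objects with source in $Z$ that are assigned to the next round. They lie on its way. If the next round is ascending of level $p$, the vehicle comes from their source $z_{p-1}$. If it is descending of level $p$, the vehicle comes from $z_{p+1}$, and every $X$-object in $Z$ whose destination precedes $x_{p+1}$ has a source of level at most $p+1$.

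\item When the vehicle leaves $Z$ in the ascending round of level $p\leq m$, the previous rule uses only $c-k_p$ seats. The other $k_p$ seats take urgent objects from $z_1$ to $o$. In the round of level $h$, all $K$ urgent objects go from $o$ to $y_h$ in the free seats of the batch $(x_h,y_h)$.

\item At the start of each round, the vehicle completes its load at $o$ with the other objects assigned to that round. In the first round, these form the batch $(o,x_1)$. In later rounds, they are interval objects dropped at $o$ earlier. The vehicle delivers all $c$ objects on its way into $X$.
\end{itemize}
Every object is delivered, and no step carries more than $c$ objects.
\end{proof}

\subsection{Putting It All Together}

The scenario has polynomial size and polynomially bounded weights. Hence Theorem~\ref{thm:tripod} follows from Theorem~\ref{thm:is}, Lemmas~\ref{lem:sound} and~\ref{lem:complete}, and Fact~\ref{fact:unit}. The loading in Lemma~\ref{lem:complete} drops objects only at $o$, so hardness persists if the junction is the only node where drops are allowed. We can now classify all topologies.

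\begin{theorem}\label{thm:main}
Let $H$ be a connected graph, and consider preemptive ride sharing on the subdivisions of $H$, with the capacity being part of the input. If $H$ is a path, then an optimal ride can be computed in polynomial time. Otherwise the problem is $\NP$-hard, even with unit weights.
\end{theorem}
\begin{proof}
The first statement is Theorem~\ref{thm:gz}. If $H$ is not a path, then it is a cycle or it has a node of degree at least three.

If $H$ is a cycle with $k$ nodes, multiply the weights and the bound in the proof of Theorem~\ref{thm:cycle} by $k$, and apply Fact~\ref{fact:unit}. The resulting cycle has at least $k$ nodes, so it is a subdivision of $H$.

Otherwise, take a scenario on a tripod and a bound $Q$ as constructed above. Subdivide three edges incident to one node of $H$ until the tripod is a subgraph. Give weight $Q+1$ to all edges outside the tripod. A ride of cost at most $Q$ cannot use them, so the answer is unchanged. Fact~\ref{fact:unit} again removes the weights.
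\end{proof}

\section{Optimal Rides with Fixed Capacity}\label{sec:fixed}

The capacity in the previous reductions grows with the instance. We now show that, on a larger fixed topology, capacity three is enough.

\begin{theorem}\label{thm:fixed}
For every fixed $c\geq3$, computing an optimal ride for a vehicle of capacity $c$ is $\NP$-hard on the subdivisions of $K_{6,6}$, even with unit weights.
\end{theorem}

We shall ask whether the vehicle can always be full while every object follows a shortest path. This requires the number of objects on each arc to be a multiple of $c$. In this section, all congruences are modulo $c$.

\subsection{From Exact Covers to Modular Flows}

We reduce from \textsc{Exact Cover by 3-Sets}: given triples $S_1,\dots,S_t\subseteq[3k]$, decide whether some of them partition $[3k]$. This problem is $\NP$-hard even if each element is in at most three triples~\cite[problem SP2]{GJ}, which we assume.

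Let $n=\max\{t,3k+1\}$, and define two $n\times n$ matrices $u$ and $g$. For $i\leq t$, let $u_{ij}=1$ if $j\in S_i$, and let $u_{i,3k+1}=c-3$. Let $g_{1j}=1$ for $j\leq3k$, and let $g_{1,3k+1}=-3k$. All other entries are zero.

We build a directed graph, whose edges we call \emph{chords}. It consists of $c$ identical copies, indexed by $r\in[0,c-1]$. Copy $r$ has nodes $a_{r,i,j}$ and $b_{r,i,j}$, for $i,j\in[n]$. Each chord $f$ has a multiplicity $u_f$ and an offset $g_f$:
\begin{itemize}
\item the chord $(a_{r,i,j},b_{r,i,j})$ has multiplicity $u_{ij}$ and offset $g_{ij}$;
\item the chords $(a_{r,i,j},a_{r,i,j+1})$, for $j<n$, and $(b_{r,i,j},b_{r,i+1,j})$, for $i<n$, have multiplicity $c-1$ and offset~$0$.
\end{itemize}
A \emph{choice} is an integer vector $y$ with $0\leq y_f\leq u_f$ for each chord $f$. For a node $v$, let $\mathrm{div}_y(v)$ be the sum of $y_f-g_f$ over the chords leaving $v$, minus the same sum over the chords entering $v$. The choice is \emph{balanced} if $\mathrm{div}_y(v)\equiv0$ for all $v$.

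\begin{lemma}\label{lem:balanced}
A balanced choice exists if, and only if, an exact cover exists. In this case, some balanced choice is identical on all copies.
\end{lemma}
\begin{proof}
The copies are disjoint, so consider just one, and write $y_{ij}$ for the value on $(a_{r,i,j},b_{r,i,j})$. For fixed $i$, the nodes $a_{r,i,j}$ form a path whose chords can take any residue. All its nodes can be balanced exactly when row $i$ of the matrix $(y_{ij}-g_{ij})$ sums to a multiple of $c$. The same holds for the nodes $b_{r,i,j}$ with fixed $j$ and for column $j$.

Each row of $g$ sums to $0$, and each row of $u$ sums to $c$ or to $0$. So the row conditions say that each row of $(y_{ij})$ is zero or equals the corresponding row of $u$. Thus the matrix describes a set of triples. The condition on column $j\leq3k$ says that the number of chosen triples containing $j$ is congruent to $1$. This number is at most $3\leq c$, so it must equal $1$. For an exact cover the other columns are satisfied too, since $k(c-3)+3k\equiv0$.
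\end{proof}

\subsection{From Modular Flows to Rides}

Let $\Lambda=cn^2+1$. The network $G$ contains six disjoint paths $P_0,\dots,P_5$, called \emph{tracks}. Each has unit edges and nodes at positions $0,\dots,\Lambda$. Place $a_{r,i,j}$ on $P_{j\bmod3}$ and $b_{r,i,j}$ on $P_{3+(i\bmod3)}$, both at position $rn^2+(i-1)n+j$. Distinct nodes are placed at distinct inner nodes of the tracks.

For any two tracks, all chords between them have the same direction and increase the position by the same \emph{shift} $s$. Indeed, chords follow the cyclic order $P_0,P_1,P_2$ with shift $1$, follow the cyclic order $P_3,P_4,P_5$ with shift $n$, or go from the first three tracks to the last three with shift $0$. For each of these fifteen ordered pairs $(P,P')$, add two edges, called \emph{links}. One joins the last node of $P$ to the first node of $P'$ and has weight $3\Lambda-s$. The other joins the first node of $P$ to the last node of $P'$ and has weight $3\Lambda+s$. Then $G$ is a subdivision of $K_{6,6}$, whose two sides are the first and the last nodes of the tracks.

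Since $s<\Lambda$, each link weighs less than $4\Lambda$. A path containing two links, or one link and two whole tracks, weighs more than $4\Lambda$. So each edge is the unique shortest path between its endpoints. Moreover, the endpoints of each chord $f$ are joined by exactly two shortest paths, both of weight $4\Lambda$. The path $F_f$ follows its two tracks towards increasing positions, and the path $R_f$ follows them towards decreasing positions. We orient both as $f$, and we identify them with their incidence vectors on the arcs of $G$. For an integer vector $y$, let
\[
\Phi(y)=\sum_f\bigl(y_fF_f+(u_f-y_f)R_f\bigr).
\]

Let $q_0=\sum_fu_f$ and $M=2q_0+2+\max_e|\Phi(g)_e|$, where $e$ ranges over the arcs. For each chord $f$, create $u_f$ \emph{long objects} from its tail to its head. For each arc $e$, create $cM-\Phi(g)_e$ \emph{padding objects} from its tail to its head; this number is at least $c(2q_0+2)$. The depot is arbitrary. Let $Q=M\sum_ew(e)$, again summing over the arcs.

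For every $y$, we have $\sum_ew(e)\Phi(y)_e=4\Lambda q_0$. Hence the distances from sources to destinations, summed over all objects, equal $cQ$. The scenario has polynomial size and polynomially bounded weights. So Theorem~\ref{thm:fixed} follows from Lemma~\ref{lem:balanced}, Fact~\ref{fact:unit}, and the next lemma.

\begin{lemma}
There is a balanced choice if, and only if, there is a feasible ride of cost at most $Q$.
\end{lemma}
\begin{proof}
Routing all objects on shortest paths amounts to a choice $y$, where $y_f$ objects of $f$ take $F_f$. The number of objects on the arc $e$ is then $cM+\Psi_e$, where
\[
\Psi=\Phi(y)-\Phi(g)=\sum_f(y_f-g_f)(F_f-R_f).
\]
Let $v$ be the node at position $p\in[\Lambda-1]$ of a track, with $\mathrm{div}_y(v)=0$ if no chord is incident to $v$. Only the paths $F_f$ use the increasing arcs of the track, and only the paths $R_f$ use the decreasing ones. Naming arcs by positions, we get
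\begin{equation}\label{eq:div}
\Psi_{(p,p+1)}-\Psi_{(p-1,p)}\;=\;\Psi_{(p+1,p)}-\Psi_{(p,p-1)}\;=\;\mathrm{div}_y(v).
\end{equation}

\begin{description}
\item[($\Rightarrow$)] Take a balanced choice that is identical on all $c$ copies. Then the sum of $y_f-g_f$ over the chords between any two tracks is a multiple of $c$. On the arcs of the links, and on the arcs $(0,1)$ and $(1,0)$ of each track, $\Psi$ is an integer combination of such sums. By~\eqref{eq:div}, we obtain $\Psi_e\equiv0$ for all arcs.

Thus $x_e=M+\Psi_e/c$ is an integer. The vector $x$ is a circulation, because the constant vector and each $F_f-R_f$ are circulations. Also, $x_e\geq2q_0+2$, because $cx_e$ is at least the number of padding objects of $e$.

Serve the long objects one at a time: drive to the source along a simple path, and carry the object along its chosen route. Then return to the depot along a simple path. This closed ride uses each arc at most $2q_0+1$ times. Subtracting it from $x$ leaves a circulation that is positive on all arcs, and we append an Euler tour of it. The whole ride traverses each arc $e$ exactly $x_e$ times. Its $cx_e$ seats on $e$ suffice for the long objects and for the padding objects of $e$, which wait at the tail of $e$ from the start. The ride is feasible, and it costs $\sum_ew(e)x_e=Q$.

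\item[($\Leftarrow$)] In any loading, the objects travel a total distance of at least $cQ$, and of at most $c$ times the cost of the ride. If the cost is at most $Q$, then every object follows a shortest path and every step carries exactly $c$ objects. The routes define a choice $y$ with $\Psi_e\equiv0$ on all arcs. By~\eqref{eq:div}, this choice is balanced.
\end{description}
Both directions are thus established.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Ride Sharing.}
Figure~\ref{fig:summary} places our results among those known for the preemptive problem. For unit capacity, paths and cycles were solved by Atallah and Kosaraju~\cite{AK} (see also~\cite{Fred}), and trees by Frederickson and Guan~\cite{FG92}. Paths and cycles remain tractable when only a limited number of nodes may be used for drops~\cite{RS}. Without drops, the unit-capacity problem is $\NP$-hard on trees~\cite{FG93}, but Chen, Shi, and Xu~\cite{CSX} showed that it is polynomial on every fixed topology. We use the same notion of topology.

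\begin{figure}[h]\centering\small
\begin{tabular}{|c||c|c|}
\hline
 & $c=1$ & $c$ in the input\\
\hline\hline
\textbf{trees} & in $\mathbf{P}$~\cite{FG92} & $\NP$-hard~\cite{Guan}\\
\textbf{tripods} & in $\mathbf{P}$~\cite{FG92} & $\NP$-hard (Theorem~\ref{thm:tripod})\\
\textbf{cycles} & in $\mathbf{P}$~\cite{AK,Fred} & $\NP$-hard (Theorem~\ref{thm:cycle})\\
\textbf{paths} & in $\mathbf{P}$~\cite{AK} & in $\mathbf{P}$~\cite{GZ}\\
\hline
\end{tabular}
\caption{Complexity of preemptive ride sharing.}\label{fig:summary}
\end{figure}

\paragraph{Vehicles of Larger Capacity.}
The closest works are those of Guan~\cite{Guan}, Guan and Zhu~\cite{GZ}, and Fanelli and Greco~\cite{FanGre}. As reported in~\cite{FanGre}, the algorithm of~\cite{GZ} applies to cycles once a direction is prescribed for each object. Theorem~\ref{thm:cycle} shows that this assumption cannot be removed unless $\mathbf{P}=\NP$, although it can be removed for unlimited capacity~\cite{FanGre}. The hardness proof for trees in~\cite{FanGre}, adapted from~\cite{Guan}, uses one leaf for each vertex of a feedback vertex set instance. It therefore gives no information on a fixed topology.

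For the preemptive problem on general networks, an $O(\log n)$-approximation follows from the work of Charikar and Raghavachari~\cite{CR} and from tree embeddings~\cite{FRT}, and G{\o}rtz~\cite{Gortz} proved conditional lower bounds on the approximation ratio. The bound $Q$ in Section~\ref{sec:fixed} is the standard flow bound of that literature. Recent approximation results for the non-preemptive problem are given in~\cite{ZX}.

\paragraph{Ring Routing.}
Choosing a direction for each of a set of unit demands on a bidirected ring, so as to minimize the maximum arc load, is polynomial, as shown by Wilfong and Winkler~\cite{WW}. A vehicle instead pays, on every arc, for the load rounded up to a multiple of $c$. Our reduction for cycles exploits this rounding through the thresholds of \IS.

\section{Conclusion}\label{sec:conclusion}

We have classified preemptive ride sharing, with the capacity in the input, over all network topologies. The path is tractable, and a single junction or a single loop makes the problem $\NP$-hard. On the subdivisions of $K_{6,6}$, hardness holds for each fixed capacity $c\geq3$.

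Our reductions do not cover fixed capacities on cycles and tripods, or capacity two on any fixed topology. They also create only a small relative gap between positive and negative instances. It would be interesting to know whether every fixed topology admits a polynomial-time approximation scheme.

\end{document}
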